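# A Non-Monetary Mechanism for Near-Optimal Feedback Rate Control of Myopic Clients at an Exponential Server

Claude

*Autonomous unpublished manuscript*

***Abstract*— Delay can replace money as the incentive in rate control. For clients with private utility functions, existing mechanisms of this kind aim at the best constant rates, although rates that react to the queue length can do much better. This paper shows that scheduling alone recovers almost all of the difference. We consider a preemptive exponential server that observes request rates, and myopic clients with private concave Lipschitz utilities who observe the queue length. We propose a work-conserving scheduler that knows only each client's usual rates and makes a marginal request wait until the system empties. In every stationary equilibrium in which the usual and actual rates agree, the total net utility is within $13+\log_2\log_2\hat\rho$ of the best centralized dynamic rate control. The unit is the cost of holding one request, and $\hat\rho\ge2$ bounds the ratio of the total peak rate to the service rate. The bound does not otherwise depend on the clients or the load, and it is tight for this scheduler up to an additive constant. The gap of constant rates is unbounded. For strictly concave utilities, the equilibrium is unique and a distributed protocol computes it. When rates are constant, repeated selfish play under the same scheduler converges to the best constant rates, for both delay and loss.**

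***Index Terms*— Feedback rate control, non-monetary mechanism, busy period, priority scheduling, distributed protocol.**

## I. Introduction

Access points and base stations serve clients who choose their own request rates and keep their utilities private. Prices can make such clients account for congestion, but many networks cannot collect them. Zhao, Ray, and Hou [1] proposed charging clients in delay. Their mechanism allocates delay so that the best constant rates form the Nash Equilibrium. It relies on a polynomial fit of the delay curve, and it is proved to be enforceable in heavy traffic when no client is a "VIP," that is, one whose allocated delay is unachievable.

That analysis assumes that rates change much more slowly than queues. Congestion control, however, gains a great deal by reacting to the queue. If smooth utilities are scaled by a large factor $\alpha$, congestion costs order $\alpha^{1/2}$ under the best constant rates and only order $\alpha^{1/3}$ under feedback [2], [3]. Optimal feedback is normally computed from the demand curve and enforced by tolls. We ask whether a server can approach it with neither.

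Our price is the *remaining busy period*, the time until the system next empties. A server can charge it without idling, by serving a request last. If later arrivals do not react, this time is exactly the total delay that the request adds. Under feedback it can be far from the true marginal cost, because a request also displaces later requests whose values the server does not know. We prove that the resulting equilibrium is nevertheless almost optimal.

The results concern an exponential server with preemption, observable rates, and concave Lipschitz utilities. The first three assume myopic clients, as defined in Section III.

1) If the marginal delay of each client is the mean remaining busy period, the total net utility is within $13+\log_2\log_2\hat\rho$ of the dynamic optimum, where $\hat\rho\ge2$ bounds the peak load. For large $\hat\rho$, some utilities make the gap at least $\log_2\log_2\hat\rho-9$.

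2) A work-conserving scheduler produces these marginal delays exactly, at every load, when its record of the clients' usual rates matches their actual rates. It uses neither the utilities nor the service rate. Identical strictly concave clients need no such record.

3) For strictly concave utilities, one distributed protocol computes the equilibrium from any starting value. A second one, in which clients follow their actual marginal delays, converges locally when demand is differentiable.

4) Suppose rates are constant and the clients play a Nash Equilibrium in each round. Then the same scheduler converges to the optimal constant rates in value, for delay and for loss, with no polynomial fit and no condition on VIP clients.

Section II discusses earlier work, and Section III gives the model. Sections IV, V, and VI develop the allocation rule, the scheduler, and the protocols. Section VII treats constant rates and losses, Section VIII compares feedback with constant rates, and Section IX concludes.

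## II. Related Work

For constant rates, Shenker [4] showed that no work-conserving discipline in a broad memoryless class makes all equilibria efficient. He studied Fair Share, which is the serial cost sharing rule of Moulin and Shenker [5]. Its efficiency loss is analyzed in [6]–[8]. Exactly efficient and balanced memoryless rules require polynomial costs [9], [10], which leads to the approximation in [1]. All of these works compare against the best constant rates.

Queue-dependent admission goes back to Naor [11], and optimal queue-dependent rates and prices are characterized in [12]. Kim and Randhawa [2] found the cube-root law for dynamic pricing. Qu and Varma [3] give tight orders for the related trade-off between reward and queue length. These policies are designed from the demand or reward function.

Our closest precedents regulate a queue through its order of service. Hassin [13] showed that preemptive last-come-first-served service makes identical customers who may renege act optimally, and Scarsini and Shmaya [14] characterize such regimes. Haviv and Oz [15] use random priorities to regulate identical customers who cannot see the queue. We take from them the idea of placing the marginal request last. We apply it to heterogeneous utilities and queue-dependent rates, where it is no longer exact. To our knowledge, no uniform bound on the resulting error was known.

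Other ingredients also have precedents. Externality charges and sample-path shadow prices appear in [16], [17]. With constant rates, our scheduler is a fixed-path serial rule in the sense of Friedman [18]. The use of previous quantities as a reference recalls the regulatory scheme of Vogelsang and Finsinger [19].

## III. System Model for Delay Allocation

There are $N$ clients and one server. Service times are independent and exponential with rate $\mu$, preemption is allowed, and every request stays until it is served. The number $Q(t)$ of requests in the system is broadcast.

Client $i$ issues requests with an intensity in $[0,b_i]$, which the server observes. Fix $\hat\rho\ge2$ with $\sum_i b_i\le\hat\rho\mu$. The private utility $U_i$ is concave and nondecreasing on $[0,b_i]$, with $U_i(0)=0$ and Lipschitz constant at most $v<\infty$. Our efficiency bound does not depend on $v$.

Each unit of delay of each request costs one unit of utility. The benchmark is

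$$W^*:=\sup\ \liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big[\sum_iU_i(\lambda_{i,s})-Q(s)\Big]ds,$$

where the system starts empty and the supremum is over all nonanticipating intensities $\lambda_{i,s}$ and schedules.

A *policy* $\boldsymbol\lambda$ specifies the rate $\lambda_i(n)$ of each client when $Q=n$. Let $\Lambda_n:=\sum_i\lambda_i(n)$. Under a work-conserving scheduler, $Q$ is a birth-death chain. If its stationary distribution is $\pi$, the total net utility is

$$W(\boldsymbol\lambda)=\sum_n\pi_n\Big[\sum_iU_i(\lambda_i(n))-n\Big].$$

The server keeps a *reference* $r_i(n)$, its record of the rate that client $i$ usually uses in state $n$. Let $D_i(x,n)$ be the mean delay of a request that client $i$ issues in state $n$ while sending at rate $x$, given that everyone follows $\boldsymbol\lambda$ afterwards.

*Definition 1: A policy $\boldsymbol\lambda$ is an* equilibrium *if, with $\boldsymbol r=\boldsymbol\lambda$,*

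$$\lambda_i(n)\in\operatorname*{argmax}_{0\le x\le b_i}\ \big[U_i(x)-xD_i(x,n)\big]\qquad\text{for all }i,n.$$

This is the net utility of [1], evaluated at each instant. Clients are *myopic*: they ignore the effect of the present rate on the reference and on their own traffic at other times. This is a price-taking assumption, and it is best suited to small clients.

## IV. Near-Efficient Delay Allocation

Let $T_n$ be the mean time for $Q$ to reach $0$ from $n$ under $\boldsymbol\lambda$, with $T_0=0$. Our rule assigns marginal delay $T_{n+1}$ to every client in state $n$.

*Definition 2: A policy is a* busy-period policy *if*

$$\lambda_i(n)\in\operatorname*{argmax}_{0\le x\le b_i}\ \big[U_i(x)-T_{n+1}x\big]\qquad\text{for all }i,n,\tag{1}$$

*where $T_{n+1}=\infty$ requires $\lambda_i(n)=0$.*

From now on we choose the time unit so that $\mu=1$. Since $T_{n+1}\ge n+1$, a busy-period policy has $\Lambda_n=0$ when $n+1>v$. Hence all $T_n$ are finite. They are strictly increasing, so (1) makes $\Lambda_n$ nonincreasing. The passage times $d_n:=T_n-T_{n-1}$ satisfy

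$$d_n=1+\Lambda_nd_{n+1},\tag{2}$$

which we also use to define $d_0$. From $\pi_{n+1}=\pi_n\Lambda_n$ we get

$$S_n:=\sum_{j\ge n}\pi_j=\pi_nd_n.\tag{3}$$

*Theorem 1: If all $U_i$ are strictly concave, there is exactly one busy-period policy.*

*Proof:* For real $p$, let $x_i(p)$ maximize $U_i(x)-px$, and let $X(p):=\sum_ix_i(p)$. These functions are bounded, continuous, and nonincreasing. Fix an integer $M\ge v$. Given $\theta\in\mathbb R$, set $t_{M+1}=\theta$ and $\delta_{M+1}=1$. For $n=M,\dots,0$, set

$$t_n=t_{n+1}-\delta_{n+1},\qquad \delta_n=1+X(t_{n+1})\,\delta_{n+1}.\tag{4}$$

By downward induction, each $\delta_n$ is continuous and nonincreasing in $\theta$, and each $t_n-\theta$ is continuous and nondecreasing. Thus $t_0(\theta)$ has exactly one root.

At the root, let $\lambda_i(n)=x_i(t_{n+1})$ for $n\le M$, and let $\lambda_i(n)=0$ otherwise. By (2), this policy has $T_n=t_n$ for $n\le M+1$, and so it satisfies (1). Conversely, any busy-period policy satisfies (4) with $\theta=T_{M+1}$ and $t_0=0$. ∎

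The next theorem is our main result.

*Theorem 2: For any number of clients with concave, nondecreasing, Lipschitz utilities, every busy-period policy satisfies*

$$W^*-W(\boldsymbol\lambda)\le\min\big\{4+\hat\rho,\ \ 13+\log_2\log_2\hat\rho\big\}.$$

The proof uses two lemmas. Define the convex function

$$F(p):=\sum_i\max_{0\le x\le b_i}\,[U_i(x)-px].$$

The first lemma is the standard verification argument of dynamic programming.

*Lemma 1: Let $R_{-1}=0$ and $R_n\ge0$ for $n\ge0$. If $F(R_n)+R_{n-1}-n\le\gamma$ for all $n\ge0$, then $W^*\le\gamma$.*

*Proof:* See Appendix A. ∎

Fix a busy-period policy, and let

$$H_n:=F(T_{n+1})+T_n-n,\qquad e_n:=H_n-H_{n+1}.$$

The $e_n$ are the errors that the busy-period prices make in the optimality equation. Let $m$ be the largest $n$ with $S_n\ge1/2$. For $0\le k\le m$, let

$$E_k:=H_k-H_m,\qquad \xi_k:=E_k/d_k.$$

*Lemma 2: The sequence $d_n$ is nonincreasing, and $0\le\xi_k\le1$. Moreover,*

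$$0\le e_n\le(\Lambda_n-\Lambda_{n+1})\,d_{n+2},\tag{5}$$

$$H_m+\sum_{k=0}^m\xi_k\le W(\boldsymbol\lambda)+2.\tag{6}$$

*Proof:* See Appendix A. ∎

Taking $R_n=T_{n+1}$ in Lemma 1 gives only $W^*\le H_0$, which can be far too large. We instead walk down the list of prices slightly faster than one state per step, just fast enough to cancel the errors. Each state skipped will cost one unit.

*Proof of Theorem 2:*

*Step 1: The walk.* For an integer $k\ge0$ and $u\in[0,1]$, let

$$P(k,u):=T_{k+1}-u\,d_{k+1}=(1-u)T_{k+1}+uT_k\ge0.$$

Start at $(m,0)$. From a pair $(k,u)$ with $k\ge2$, compute

$$\hat u:=u+\xi_k+u\,e_{k-1}/d_k,\tag{7}$$

and move to

$$(k',u'):=\begin{cases}(k-1,\ \hat u)&\text{if }\hat u\le1,\\[2pt] \big(k-2,\ (\hat u-1)d_k/d_{k-1}\big)&\text{if }\hat u>1.\end{cases}$$

We call a move of the second kind a *skip*. It has $u'\le1$, because

$$(\hat u-1)d_k\le E_k+e_{k-1}=E_{k-1}\le d_{k-1}.$$

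The walk stops when $k\le1$.

Both kinds of move give $P(k',u')=T_k-\hat ud_k$. By convexity of $F$,

$$\begin{aligned}F(P(k,u))&\le(1-u)F(T_{k+1})+uF(T_k)\\&=H_k+ue_{k-1}+(k-u)-T_k+ud_k.\end{aligned}$$

Adding the two and using (7), we obtain

$$F(P(k,u))+P(k',u')\le H_m+k.\tag{8}$$

*Step 2: The bound on $W^*$.* Suppose the walk makes $J\ge0$ moves, of which $C$ are skips. Label the visited pairs in reverse order as $(k_n,u_n)$, $n=-1,\dots,J-1$, so that $k_{J-1}=m$. Then $k_n-n$ is nondecreasing in $n$. Its largest value is

$$s:=m-J+1=k_{-1}+1+C\le C+2.$$

Set $R_{-1}=0$, $R_n=P(k_n,u_n)$ for $0\le n<J$, and $R_n=T_{n+s+1}$ for $n\ge J$.

For $n<J$, inequality (8) gives $F(R_n)+R_{n-1}-n\le H_m+s$. For $n\ge J$, we have $R_{n-1}\le T_{n+s}$, so the same expression is at most $H_{n+s}+s\le H_m+s$. Lemma 1 yields

$$W^*\le H_m+C+2.\tag{9}$$

*Step 3: Skips at moderate rates.* Fix $L>0$, and call a move from $(k,u)$ *moderate* if $\Lambda_{k-1}\le L$. The moderate moves form an initial part of the walk. By (5), (7), and the monotonicity of $d_n$, every move satisfies

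$$u'+\mathbf 1\{\text{skip}\}\le\hat u\le u+\xi_k+\Lambda_{k-1}-\Lambda_k.$$

Summing from the initial value $u=0$ shows that there are at most $\sum_k\xi_k+L$ moderate skips. If $c$ is the number of other skips, (6) and (9) give

$$W^*-W(\boldsymbol\lambda)\le4+L+c.\tag{10}$$

With $L=\hat\rho$ we have $c=0$, which proves the first bound.

*Step 4: Skips at high rates.* Now take $L=6$. Suppose the $j$th of the other skips starts at level $k$. Write $\beta_j:=\Lambda_{k-1}>6$ and $z_j:=\hat u/\beta_j$, where $\hat u$ is computed at that move. Then $z_j>1/\beta_j$. Since $d_{k-1}\ge\beta_jd_k$, the skip ends with $u'\le\min\{1,z_j\}$.

For a later move from $(l,u)$, we have $l\le k-2$. From (5), (7), and $d_l\ge\Lambda_ld_{l+1}$,

$$\frac{\hat u}{\Lambda_{l-1}}\le\frac u{\Lambda_l}+\frac{\xi_l}{\beta_j}.$$

Chaining these inequalities up to the next skip gives

$$z_{j+1}\le\frac{\min\{1,z_j\}+\Xi}{\beta_j},\qquad \Xi:=\sum_{l=0}^{k-2}\xi_l.$$

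For $l\le k-2$, the relations $E_l=E_{l+1}+e_l$ and $d_l\ge\Lambda_ld_{l+1}\ge\Lambda_l\Lambda_{l+1}d_{l+2}$, together with (5), imply

$$\xi_l\le\frac{\xi_{l+1}}{\beta_j}+\frac1{\Lambda_{l+1}}-\frac1{\Lambda_l}.$$

Summing over $l$ gives $\Xi\le(\Xi+1)/\beta_j+1/\beta_j$, so $\Xi\le2/(\beta_j-1)$. Therefore

$$z_{j+1}\le\frac{\min\{1,z_j\}}{\beta_j}+\frac2{\beta_j(\beta_j-1)}.\tag{11}$$

Using $\beta_j>6$ in (11) gives $z_2\le7/30$ and then $z_3\le19/180<1/8$. Using $1/\beta_j<z_j$ gives $z_{j+1}\le4z_j^2$. Hence $4z_j\le2^{-2^{j-3}}$ for $3\le j\le c$. Since every $z_j$ exceeds $1/\hat\rho$, we conclude that $c\le3+\log_2\log_2\hat\rho$. Substituting into (10) proves the second bound. ∎

The double logarithm, including its coefficient, is exact for this rule.

*Theorem 3: For every $N$ and every $\hat\rho\ge16$, there are identical piecewise linear utilities and a busy-period policy with $W^*-W(\boldsymbol\lambda)\ge\log_2\log_2\hat\rho-9$.*

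*Proof:* See Appendix B. ∎

*Remark:* Theorem 2 also applies when money is available. Suppose each customer has one request of private value and pays the time from its departure to the end of the busy period. A customer who joins in state $n$ then bears an expected cost of $T_{n+1}$. Stationary equilibria therefore satisfy (1), although the toll uses no information about demand.

## V. Delay Scheduling

A work-conserving server cannot make every request wait until the end of the busy period. It only needs to do so at the margin. For a reference rate $r$, define

$$\sigma(y,r):=\begin{cases}y/r&\text{if }y<r,\\ 1+y-r&\text{if }y\ge r.\end{cases}$$

*Definition 3 (RP): Suppose a request of client $i$ arrives in state $n$ while that client sends at rate $x$. The* reference priority *(RP) policy draws $y$ uniformly from $(0,x)$ and gives the request the permanent mark $\sigma(y,r_i(n))$. It always serves the request with the smallest mark, preempting if necessary.*

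When $\boldsymbol r=\boldsymbol\lambda$, all marks are uniform on $(0,1)$, so all clients are treated alike. To evaluate $D_i(x,n)$, clients need a belief about the marks of the $n$ requests present. We allow any common belief that puts these marks below $1$ when $\boldsymbol r=\boldsymbol\lambda$.

*Theorem 4: Under RP, the equilibria of Definition 1 are exactly the busy-period policies. Hence every equilibrium satisfies the bound of Theorem 2, and there is exactly one equilibrium when utilities are strictly concave.*

*Proof:* Let $\boldsymbol r=\boldsymbol\lambda$, and let $\varphi_n(\sigma)$ be the mean delay of a tagged request that arrives in state $n$ with mark $\sigma$. The evolution of $Q$ does not depend on the marks. Let $\tau$ be the time it takes to go from $n+1$ to $0$.

The tagged request leaves by time $\tau$. It cannot leave earlier while its mark exceeds all other marks present. Thus $\varphi_n\le T_{n+1}$, with equality for $\sigma\ge1$.

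By any finite time $t$, only finitely many other marks have appeared, and all are below $1$. So the delay is at least $\min\{\tau,t\}$ once $\sigma$ is close enough to $1$. By Fatou's lemma, $\varphi_n(\sigma)\to T_{n+1}$ as $\sigma\uparrow1$.

Write $r=r_i(n)$. The disutility of client $i$ is

$$xD_i(x,n)=\int_0^x\varphi_n(\sigma(y,r))\,dy.$$

The integrand is at most $T_{n+1}$ below $r$, tends to $T_{n+1}$ at $r$, and equals $T_{n+1}$ above $r$. If $T_{n+1}=\infty$, then $r$ is a best response exactly when $r=0$. Otherwise,

$$xD_i(x,n)\ge rD_i(r,n)+T_{n+1}(x-r),$$

and the two sides agree to first order at $r$. Since $U_i$ is concave, $r$ is a best response if and only if it maximizes $U_i(x)-T_{n+1}x$. ∎

Identical clients can serve as references for each other, and then the server needs no record of the past.

*Corollary 1: Let $N\ge2$ myopic clients have the same peak rate and the same unknown strictly concave utility. Run RP with $r_i(n):=\max_{j\ne i}\lambda_j(n)$. Then the busy-period policy is the only policy in which every rate is a best response.*

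*Proof:* A symmetric policy has $\boldsymbol r=\boldsymbol\lambda$, and the busy-period policy is symmetric. By Theorem 4, it remains to exclude asymmetric policies.

Suppose $\lambda_1(n)=\max_j\lambda_j(n)>\lambda_2(n)$, and choose $\sigma$ with $\lambda_2(n)/\lambda_1(n)<\sigma<1$. The last units of client 1 have marks above $\sigma$, and the next units of client 2 have marks below $\sigma$. Lowering a request's mark never postpones its departure, so $\varphi_n$ is nondecreasing. Optimality then gives

$$U_1'(\lambda_1(n)-)\ge\varphi_n(\sigma)\ge U_2'(\lambda_2(n)+),$$

which contradicts strict concavity. ∎

## VI. Distributed Rate Control Protocols

Assume strictly concave utilities, and keep $x_i$, $X$, and $M$ from the proof of Theorem 1. Rates are zero in states above $M$.

> *Protocol 1 (Tracking):*
>
> **Server:** Set $\boldsymbol r\leftarrow\boldsymbol\lambda$ and broadcast $T_1,\dots,T_{M+1}$.
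>
> **Client $i$:** For each $n\le M$, set $\lambda_i(n)\leftarrow(1-\kappa)\lambda_i(n)+\kappa\,x_i(T_{n+1})$.

By the proof of Theorem 4, the broadcast values are the actual marginal delays. Each client thus moves in the direction that raises its own net utility.

> *Protocol 2 (Sweep):*
>
> **Server:** Given $\theta$, evaluate (4), broadcasting each $t_{n+1}$ in turn and observing the total response. Bisect on $\theta$ according to the sign of $t_0$.
>
> **Client $i$:** On receiving $t_{n+1}$, set $\lambda_i(n)\leftarrow x_i(t_{n+1})$.

Protocol 2 requires the server to know $\mu$ and $M$. It also assumes that clients respond as prescribed to trial values, which equal actual delays only in the limit.

*Theorem 5: Protocol 2 converges to the equilibrium from any initial $\theta$. If $X$ is differentiable at the equilibrium values $T_1,\dots,T_{M+1}$, then for every sufficiently small $\kappa>0$, Protocol 1 converges from a neighborhood of the equilibrium.*

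*Proof:* Since $t_0(\theta)-\theta$ is nondecreasing, the root lies between $\theta$ and $\theta-t_0(\theta)$. Bisection on this interval converges, and the rates are continuous in $\theta$.

For Protocol 1, differentiating (2) gives

$$G_{nk}:=\frac{\partial T_{n+1}}{\partial\Lambda_k}=\sum_{a=1}^{M}\mathbf 1\{a\le n+1\}\,\mathbf 1\{a\le k\}\,\Lambda_a\cdots\Lambda_{k-1}\,d_{k+1}.$$

A matrix is totally nonnegative if all its minors are nonnegative. Triangular matrices of ones and nonnegative diagonal matrices have this property. It passes to submatrices, products, and limits, and such square matrices have real nonnegative eigenvalues [20].

For positive rates, $\Lambda_a\cdots\Lambda_{k-1}=\pi_k/\pi_a$, so $G$ is a product of totally nonnegative matrices. By continuity, $G$ is totally nonnegative for all rates. The update of $(\Lambda_0,\dots,\Lambda_M)$ has Jacobian

$$(1-\kappa)I-\kappa\operatorname{diag}\big(|X'(T_{n+1})|\big)\,G$$

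at the equilibrium. Its eigenvalues are $1-\kappa(1+\zeta)$, with finitely many $\zeta\ge0$ that do not depend on $\kappa$. For small $\kappa$ its spectral radius is below one, so the total rates converge locally. The values $T_n$ and the individual rates then converge as well. ∎

## VII. Constant Rates and Loss Rate Allocation

We now return to constant rates, as in [1], and treat both of its costs. For delay, let $g(\Lambda):=\Lambda/(1-\Lambda)$, with $g=\infty$ for $\Lambda\ge1$.

For loss, let the buffer hold $B$ requests, and let RP drop the largest mark on overflow. Service is by priority here, whereas [1] uses FIFO. The loss rate is

$$g(\Lambda):=\Lambda-1+1/Z(\Lambda),\qquad Z(\Lambda):=\sum_{j=0}^B\Lambda^j.$$

Both costs are strictly convex. For loss, this holds because the coefficient of $\Lambda^{j-2}$ in $2Z'^2-ZZ''$ is $(l+1)[j(j+2)-l(l+2)]/4$ with $l=\min\{j,2B-j\}$. It is nonnegative for all $j\le2B$ and positive for $j=2B$.

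Let $Y(\sigma)$ be the total rate of requests with mark at most $\sigma$. These requests form a Poisson stream that the others do not affect, so their cost is $g(Y(\sigma))$. The mean cost of a request depends only on its mark, and hence equals $g'(Y(\sigma))$. Client $i$ therefore bears

$$c_i(\boldsymbol\lambda)=\int_0^{\lambda_i}g'\big(Y(\sigma(y,r_i))\big)\,dy,\qquad\sum_ic_i=g(\Lambda).\tag{12}$$

Set $\boldsymbol\lambda^0=\mathbf 0$. In round $k\ge1$, the reference is $\boldsymbol\lambda^{k-1}$, and $\boldsymbol\lambda^k$ is any Nash Equilibrium for the payoffs $U_i-c_i$. Clients are fully strategic within a round but do not plan for later rounds. Let $\Delta_k$ be the amount by which $\boldsymbol\lambda^k$ falls short of maximizing $\sum_iU_i(\lambda_i)-g(\Lambda)$.

*Theorem 6: For either cost, these equilibria exist. For $k\ge1$, the total rate $\Lambda^k$ and the gap $\Delta_k$ are nonincreasing, and*

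$$\Delta_k\le\frac{4K}{k+3},\qquad K:=(\Lambda^1)^2\max_{[0,\Lambda^1]}g''.$$

*Proof:* See Appendix C. ∎

## VIII. Comparison With Constant Rates

Our baseline is the best constant-rate policy, which is the target of [1]. Let

$$U(x):=\max\Big\{\sum_iU_i(x_i):\sum_ix_i=x,\ 0\le x_i\le b_i\Big\},$$

and scale all utilities by $\alpha$. With no queueing, the server's capacity would be worth $\alpha U(1)$. We call $\alpha U(1)-W$ the *congestion cost*. The two orders below are known for centralized control [2], [3]. What is new is that RP attains the better one.

*Proposition 1: Suppose $\sum_ib_i>1$ and $U$ is twice differentiable at $1$ with $U'(1)>0$. Every constant-rate policy has congestion cost at least $2\sqrt{\alpha U'(1)}-1$. As $\alpha\to\infty$, every equilibrium of RP has congestion cost $O(\alpha^{1/3})$, which is within $O(1)$ of the minimum.*

*Proof:* By concavity, a constant total rate $\Lambda<1$ has congestion cost at least $\alpha U'(1)(1-\Lambda)+1/(1-\Lambda)-1$. This gives the first claim.

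For the second, choose $c\ge1$ with $(1+1/c)^2\le\sum_ib_i$, and let $f_n:=c+\min\{n,M-n\}$. Use total rate $f_{n+1}^2/f_n^2$ in states $n<M$, divided optimally among the clients, and rate zero afterwards. Then $\pi_n\propto f_n^2$ on $\{0,\dots,M\}$, and $|\Lambda_n-1|\le3/f_n$ for $n<M$. Hence

$$\mathbb E(\Lambda_Q-1)^2=O(M^{-2}),\qquad 1-\mathbb E\Lambda_Q=\pi_0=O(M^{-3}).$$

Also, $U(x)\ge U(1)+U'(1)(x-1)-O((x-1)^2)$ on the whole domain. The congestion cost of this policy is thus $O(M+\alpha/M^2)$. Take $M=\lceil\alpha^{1/3}\rceil$ and apply Theorem 4. ∎

## IX. Conclusions

At a preemptive exponential server that observes rates, scheduling alone supports an equilibrium of myopic clients that is nearly optimal among all dynamic rate controls. For a fixed peak load, the gap is the cost of holding a bounded number of requests, whatever the utilities are. Three questions remain open. We have not analyzed large farsighted clients, who may influence the queue or their references on purpose. We proved only local convergence for Protocol 1. Finally, the feedback bound is not established for losses or for general service times.

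## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Since $F=0$ on $[v,\infty)$, we may replace $R_n$ by $\min\{R_n,v\}$. Let $\Phi(n):=\sum_{k=0}^{n-1}R_k\le vn$. In state $n$, any rates with total $\Lambda$ satisfy

$$\sum_iU_i(\lambda_i)-n\le F(R_n)+\Lambda R_n-n\le\gamma+\Lambda R_n-R_{n-1}.$$

The right side is at most $\gamma$ plus the drift of $\Phi(Q)$, even if the server idles. By Dynkin's formula, the expected net utility up to time $t$ is at most $\gamma t+v\,\mathbb EQ(t)$. If $\liminf_t\mathbb EQ(t)/t=0$, the claim follows. Otherwise the average net utility tends to $-\infty$. ∎

*Proof of Lemma 2:* By (1), $F(T_{n+1})-F(T_{n+2})$ lies between $\Lambda_{n+1}d_{n+2}$ and $\Lambda_nd_{n+2}$. By (2),

$$e_n=F(T_{n+1})-F(T_{n+2})-\Lambda_{n+1}d_{n+2}.$$

This proves (5).

Let $h_n:=d_n-d_{n+1}$, which vanishes for large $n$. From (2),

$$h_n=\Lambda_nh_{n+1}+(\Lambda_n-\Lambda_{n+1})d_{n+2}.$$

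So $h_n\ge0$, and $d_n$ is nonincreasing. Summing (5) gives $0\le E_k\le\Lambda_kd_{k+1}\le d_k$, that is, $0\le\xi_k\le1$. Multiplying the last display by $\pi_n$ and summing gives

$$\sum_{j\ge k}\pi_je_j\le\pi_kh_k.\tag{13}$$

We next claim that

$$h_k(1-S_{k+1})\le1.\tag{14}$$

We have $h_k=1+(\Lambda_k-1)d_{k+1}$, so this is clear if $\Lambda_k\le1$. Otherwise,

$$(\Lambda_k-1)(1-S_{k+1})\le\sum_{j\le k}(\Lambda_j-1)\pi_j=\pi_{k+1}-\pi_0\le\pi_{k+1}.$$

Multiplying by $d_{k+1}$ and using (3) proves (14).

Since $\sum_n\pi_n\Lambda_nT_{n+1}=\sum_n\pi_nT_n$, we have $W(\boldsymbol\lambda)=\sum_n\pi_nH_n$. Equivalently,

$$W(\boldsymbol\lambda)=H_m+\sum_{k<m}\pi_kE_k-\sum_{j\ge m}e_jS_{j+1}.\tag{15}$$

For the last sum, use $S_{j+1}=\pi_j(d_j-1)$, then (13), (14), and $S_{m+1}<1/2$:

$$\sum_{j\ge m}e_jS_{j+1}\le(d_m-1)\pi_mh_m=S_{m+1}h_m\le1.$$

For $k\le j<m$, we have $\pi_j=S_j/d_j\ge1/(2d_k)$. Hence (13) gives $\xi_k\le2\pi_kh_k$. By (3) and (14),

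$$\xi_k-\pi_kE_k=\xi_k(1-S_k)\le2\pi_k.$$

The sum of the right side over $k<m$ is $2(1-S_m)\le1$, and $\xi_m=0$. Substituting both estimates into (15) proves (6). ∎

## Appendix B: Proof of Theorem 3

Let $M:=\lfloor\log_2\log_2\hat\rho\rfloor\ge2$. Set $a_i:=2^{2^i-1}$ for $i\ge1$ and $a_0:=0$. Let $A_i:=a_1\cdots a_i$ and $A_0:=1$. Then $a_M\le\hat\rho$ and $A_{i-1}=2^{-i}a_i$.

Put $n_i:=2(M-i)$. For $1\le i\le M$, use total rate $a_i$ in states $n_i$ and $n_i+1$. Use rate zero from state $2M$ on. These rates determine the $T_n$.

Let $U$ have slope $s_i:=T_{n_i+3}$ on $(a_{i-1},a_i)$ and slope zero on $(a_M,\hat\rho)$, with $U(0)=0$. Give each client the utility $U(Nx)/N$ on $[0,\hat\rho/N]$ and an equal share of the rates. The slopes decrease. Both $T_{n_i+1}$ and $T_{n_i+2}$ lie between the one-sided slopes at $a_i$, and $T_{n+1}\ge s_1$ for $n\ge2M$. So this is a busy-period policy.

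All positive rates are at least $2$, so $\mathbb EQ\ge2M-1$. The throughput is at most one, and hence

$$W(\boldsymbol\lambda)\le s_1-2M+1.$$

For $n\le2M$, summing geometric series gives $d_n\le2\Lambda_n\cdots\Lambda_{2M-1}$ and $\sum_{j=n}^{2M+1}d_j\le2d_n$. Therefore

$$s_1\le4a_MA_{M-1}^2,\qquad s_1-s_i\le4A_{i-2}^2\quad(2\le i\le M).$$

Now consider the policy with rate $a_i$ in state $M+1-i$ for $1\le i\le M$, rate $a_M$ in state $0$, and rate zero elsewhere. Its idle probability is at most $1/(a_MA_M)$. Its stationary flow of arrivals is at most $1/A_{i-1}$ in state $M+1-i$, and at most $1/A_M$ in state $0$. Since $U(a_i)\ge s_ia_i$,

$$W^*\ge s_1-\frac{s_1}{a_MA_M}-\frac{s_1-s_M}{A_M}-\sum_{i=2}^M\frac{s_1-s_i}{A_{i-1}}-(M+1).$$

The first fraction is at most $4\cdot2^{-M}\le1$, and the second is at most $2/a_M\le1$. The sum is at most $\sum_{i\ge2}4\cdot2^{1-i}=4$. Thus $W^*-W(\boldsymbol\lambda)\ge M-8\ge\log_2\log_2\hat\rho-9$. ∎

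## Appendix C: Proof of Theorem 6

For $y\le\lambda_i$, the integrand in (12) does not depend on $\lambda_i$ and is nondecreasing in $y$. So $c_i$ is convex in $\lambda_i$, with derivative

$$p_i=g'\big(Y(\sigma(\lambda_i,r_i))\big)\le g'(\Lambda).$$

A finite-cost profile is an equilibrium exactly when each $\lambda_i$ maximizes $U_i(x)-p_ix$.

For loss, payoffs are continuous and concave in each client's own rate on compact intervals, so an equilibrium exists [21]. For delay, replace $g$ by its tangent beyond a point where it exceeds $\sum_iU_i(b_i)$. An equilibrium of the modified game has nonnegative payoffs, so its total rate lies below that point. It is therefore an equilibrium of the original game.

At any equilibrium, concavity of $U_i$, convexity of $g$, and $p_i\le g'(\Lambda)$ bound the gap by

$$\Delta\le\sum_i\lambda_i\,[g'(\Lambda)-p_i].\tag{16}$$

In particular, $\Delta_1\le K$.

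Fix $k\ge1$, and write $\boldsymbol r=\boldsymbol\lambda^k$, $R=\Lambda^k$, and $\boldsymbol\lambda=\boldsymbol\lambda^{k+1}$. Suppose $\Lambda>R$. Then the active client with the largest top mark has $\lambda_i>r_i$ and $p_i=g'(\Lambda)>g'(R)$. Its rate and its marginal cost have both risen strictly, which contradicts concavity. Thus $\Lambda\le R$. If $R=0$, (16) makes this and all later gaps zero, so assume $R>0$.

Let $q:=g'(Y(1))$ and $q_i:=\min\{p_i,q\}$. Since $Y(\sigma)\le R\sigma$ on $[0,1]$, (12) gives, whether $\lambda_i\ge r_i$ or $\lambda_i<r_i$,

$$c_i-p_i(\lambda_i-r_i)\le r_i\int_0^1\min\{g'(R\sigma),q_i\}\,d\sigma.$$

We also have $U_i(\lambda_i)-U_i(r_i)\ge p_i(\lambda_i-r_i)$ and $g(R)=R\int_0^1g'(R\sigma)\,d\sigma$.

Put $\ell:=\max_{[0,R]}g''$ and $w_i:=g'(R)-q_i\in[0,\ell R]$. Summing over clients and applying the Cauchy–Schwarz inequality,

$$\begin{aligned}\Delta_k-\Delta_{k+1}&\ge\sum_ir_i\int_0^1\big(g'(R\sigma)-q_i\big)^+d\sigma\\&\ge\sum_i\frac{r_iw_i^2}{2\ell R}\ge\frac1{2K}\Big(\sum_ir_iw_i\Big)^2.\end{aligned}$$

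Since $q_i<q$ implies $\lambda_i<r_i$,

$$\sum_i(r_i-\lambda_i)w_i=(R-\Lambda)\big(g'(R)-q\big)+\sum_i(r_i-\lambda_i)(q-q_i)\ge0.$$

By (16), $\sum_ir_iw_i\ge\sum_i\lambda_iw_i\ge\Delta_{k+1}$. Hence

$$\Delta_{k+1}+\frac{\Delta_{k+1}^2}{2K}\le\Delta_k.$$

The left side is increasing in $\Delta_{k+1}$, and it is at least $4K/(k+3)$ when $\Delta_{k+1}=4K/(k+4)$. The bound follows by induction. ∎
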